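\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dC}{d_{\mathrm{Choi}}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Pseudorandom Lindbladians and the hardness of observing thermalization}
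\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open quantum system has thermalized when it no longer remembers its initial state. We ask whether efficient experiments at late times can confirm that this has happened, when the noise is local and time independent. Assuming the quantum hardness of learning with errors (LWE), we show that they cannot.
We construct a Lindbladian on a line of $n$ qubits, with three-body jump operators of bounded range and detailed balance at infinite temperature, and rotate each qubit by an independent random unitary. Beyond a time $t_0=\poly(n)$, the evolution is computationally indistinguishable from the completely depolarizing channel, even under adaptive queries with entangled inputs. Yet it remains almost maximally far from that channel, and protects a logical qubit, until time $2^{n^{\Omega(1)}}$.
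Under subexponential LWE, a variant looks thermal after time $\polylog n$ while storing $n/\polylog n$ qubits for a superpolynomial time.
This realizes the pseudorandom Lindbladians proposed as a goal by Cheng and Bao, and gives local dynamics that is statistically easy but computationally hard to learn.
We also prove unconditional limits: local Lindbladians cannot imitate Haar-random channels of polynomial Kraus rank, and Pauli noise cannot conceal a superpolynomial lifetime.
\end{abstract}

\tableofcontents

\section{Introduction}

Most of what is known about pseudorandom many-body dynamics concerns closed systems that are driven in time. Pseudorandom unitaries (PRUs) are efficient circuits that no efficient experiment can tell from Haar-random unitaries~\cite{JLS18}. They exist under standard assumptions~\cite{MPSY24,MH25}, even at very low depth~\cite{SHH25}. The situation changes when the dynamics has a fixed local generator. Cui et al.\ proved that evolution under a time-independent Hamiltonian of constant locality is never a PRU, and that in one dimension the interactions must have range $\omega(\log n)$~\cite{CSM25}.

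Learning theory points in the same direction. A local Lindbladian can be reconstructed efficiently if it can be probed at short times~\cite{FMD24,IRG26,ACG26,MBFR26,LTW26}. Broad families of random local Hamiltonians can be learned even from a single long evolution~\cite{PCH26}. Statistical lower bounds are known for learning coefficients at coarse time resolution~\cite{IRG26}. To hide information that is actually present in the data, however, one has so far used circuits whose intermediate states the observer never sees. This is the case for pseudorandom mixed states and channels~\cite{BMB24,XAB26}, for pseudothermalization~\cite{FI25,LKC24}, and for the hardness of recognizing mixed-state phases~\cite{FCI25,SKYH25}.

Cheng and Bao~\cite{CB26} asked how much of this theory survives for open systems with a fixed generator. They introduced $M$-parameter ensembles of local Lindbladians and derived lower bounds of the form $\exp(\Omega(M\tau^2))$ on the number of statistical queries of tolerance $\tau$ needed to learn the evolution at one time. Such a bound says nothing once $\tau$ is of order $M^{-1/2}$, an accuracy reached by repeating an experiment $O(M)$ times. As a long-term goal they proposed to define and characterize \emph{pseudorandom Lindbladians}, an open-system counterpart of PRUs.

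We give a definition and a construction, with security against all efficient experiments. We know of no earlier construction of this kind for a time-independent generator of bounded locality. There are four contributions.

\begin{enumerate}
\item \textbf{Pseudorandom Lindbladians in one dimension.} Under LWE, an explicit local Lindbladian, written in independent random single-qubit frames, is indistinguishable from complete depolarization after a polynomial time. Its true mixing time is $2^{n^{\Omega(1)}}$.
\item \textbf{A concealed quantum memory.} Anyone who knows the frames can store a qubit for a time $2^{n^{\Omega(1)}}$, starting with all other qubits maximally mixed and using no active error correction.
\item \textbf{Limits on open-system pseudorandomness.} Among Haar-random channels, local Lindbladians can imitate only those that themselves look completely depolarizing. This extends the PRU no-go theorem of~\cite{CSM25} from Hamiltonians to Lindbladians, and from unitaries to all polynomial Kraus ranks.
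\item \textbf{Learning hardness with full experimental access.} No efficient algorithm learns these channels properly, learns to evaluate their output distributions, or tells their mixing time from $O(\log n)$. Polynomially many experiments would suffice with unlimited computation.
\end{enumerate}

Secs.~\ref{sec:summary} and~\ref{sec:discussion} summarize and discuss the results, and Sec.~\ref{sec:prelim} fixes conventions. Sec.~\ref{sec:ensemble} defines the ensemble. Secs.~\ref{sec:relax} and~\ref{sec:normal} analyze its dynamics, and Sec.~\ref{sec:main} proves the main theorem. Sec.~\ref{sec:limits} contains the limits and Sec.~\ref{sec:learning} the applications to learning.

\section{Summary of results}\label{sec:summary}

\subsection{From pseudorandom unitaries to pseudorandom Lindbladians}

One might try to run a pseudorandom circuit with a dissipative clock~\cite{VWC09}. But the observer prepares and measures every qubit, including the clock and the workspace. It can start the computation halfway and see it halfway, and the security of the circuit does not cover such access. Our generator performs no keyed computation. It is built in four steps.

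\begin{enumerate}
\item \textbf{A hidden charge.} Each site has a weight in $\Z_q$, where $q$ is superpolynomial. Local moves conserve the total weight $Q$ of the occupied sites and randomize everything else. One boundary site of weight $1$ may flip freely, so $Q$ performs a slow random walk. Slow relaxation caused by breaking a constraint or a modulated symmetry at a boundary is known~\cite{SLRP22,HCL24,WBH25}. We add the following observation. If ``occupied'' and ``empty'' are interchanged in an unknown set of regions, the initial and final configurations satisfy a noisy linear equation modulo $q$ with unknown signs. This has the form of an LWE sample.

\item \textbf{Residues.} Charge crosses a bond in small steps, but it must be randomized over all of $\Z_q$ in polynomial time. We take $q$ to be a product of small primes and keep each residue in its own stretch of the chain.

\item \textbf{A wall between the noise and the secret.} Whether the boundary flip raises or lowers $Q$ depends on the configuration, and hence on the secret. LWE requires independent noise. Separating time scales reduces the dependence only to an inverse polynomial, which is not enough for security. We therefore put many weakly linked cells in series. With overwhelming probability, one of them equilibrates between every two uses of its links throughout the evolution. Such a cell absorbs and emits charge, but the two sides of it evolve independently.

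\item \textbf{A one-time pad.} Each boundary flip also applies a Pauli operator to a data qubit. The accumulated Pauli is determined by the parity of the displacement of $Q$, which only the holder of the secret can compute. Keeping a bit in the parity of an LWE error is a standard device in lattice cryptography~\cite{BV11}.
\end{enumerate}

\subsection{Setup}

Let $\cD(\rho)=\Tr(\rho)\,I/2^n$ be the completely depolarizing channel, and let $\dC$ be the trace distance between normalized Choi states. Short times must be excluded, because they reveal any local generator. We impose no other restriction on an efficient experiment.

\begin{definition}[Efficient observer]\label{def:observer}
An efficient observer with resolution $t_0$ is a polynomial-time quantum algorithm with the following oracle. In each query it chooses a time $t\ge t_0$ and hands over $n$ qubits, which may be entangled with its memory. It receives all of them back after $e^{t\cL}$ has acted. Queries may be adaptive, and their times must sum to $\poly(n)$.
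\end{definition}

\begin{definition}[Pseudorandom Lindbladian]\label{def:prl}
An efficiently samplable ensemble of $n$-qubit Lindbladians is pseudorandom, with \emph{onset} $t_0\le\poly(n)$ and \emph{lifetime} $t_1\ge t_0$, if
\begin{itemize}
\item[(i)] no efficient observer with resolution $t_0$ has non-negligible advantage in distinguishing a random member from the oracle that always applies $\cD$;
\item[(ii)] every member satisfies $\dC(e^{t\cL},\cD)\ge\frac12$ for all $t\le t_1$.
\end{itemize}
\end{definition}

Condition (ii) plays the role of the stretch of a pseudorandom generator. It excludes dynamics that really does depolarize. It also excludes dynamics that fails to depolarize only on a few hidden dark states, since the Choi state averages over inputs.

\subsection{Pseudorandomness and learning hardness}

\paragraph{Existence.} Our main result uses LWE with a subexponential modulus (Assumption~\ref{ass:lwe}).

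\begin{theorem}[Pseudorandom Lindbladians on a line (informal)]
Assume LWE. There is an explicit Lindbladian on a line of $n$ qubits, with Hermitian three-body jump operators of bounded range, whose conjugates by independent random single-qubit unitaries are pseudorandom with onset $\poly(n)$ and lifetime $2^{n^{\Omega(1)}}$. It preserves a logical qubit throughout this lifetime.

Under subexponential LWE there is such an ensemble with onset $\polylog n$ that preserves $n/\polylog n$ qubits for a time $n^{\log n}$.
\end{theorem}

The precise statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:tiling}.

\paragraph{Limits.} The next result explains the choice of $\cD$ in Definition~\ref{def:prl}. It also shows that the onset above is optimal up to a power, and that the construction needs more than hidden parities.

\begin{theorem}[What Lindbladians cannot conceal (informal)]
An efficient test separates the evolution under any local Lindbladian, at any time, from a Haar-random channel of polynomial Kraus rank. Haar-random channels of superpolynomial rank are indistinguishable from $\cD$. For Hermitian jumps of bounded local strength the onset must be $\omega(\log n)$. For Pauli jumps the lifetime is $O(n^2t_0)$.
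\end{theorem}

See Theorem~\ref{thm:haar} and Proposition~\ref{prop:limits}.

\paragraph{Learning.} The two learning problems of~\cite{CB26}, for channels and for output distributions, become computationally hard in the following forms (Theorem~\ref{thm:learning}).

\begin{theorem}[Average-case learning hardness (informal)]
Assume LWE. For the ensemble above with Pauli frames, no efficient observer finds a member whose channel at time $t_0$ is within distance $\frac12$ of the true one, or an evaluator for a distribution within distance $\frac12$ of the true output distribution. Both tasks have polynomial sample complexity.
\end{theorem}

\section{Discussion and outlook}\label{sec:discussion}

Locality, one dimension, time independence and detailed balance together do not make thermalization observable. A chain can pass every efficient late-time test of having forgotten its input while it still carries quantum information. In the Hamiltonian case the conserved energy gives the dynamics away~\cite{CSM25}. Dissipation removes this local conserved quantity, and what it leaves behind can be global and cryptographically hidden.

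The result has limitations. The reference generator is engineered, and we have not optimized the polynomial $t_0$. The long lifetime depends on an almost exact conservation law, and we do not claim that it survives generic perturbations. The learning hardness concerns proper learners and evaluators, and not arbitrary samplers. We also do not obtain a physically unclonable function of the kind sought in~\cite{CB26}. Sums of LWE samples are again LWE samples, so indistinguishability alone does not prevent forgery.

Several questions follow. Can pseudorandom Lindbladians be built from one-way functions alone? Can they conceal a constant fraction of the qubits, or an ongoing computation? Finally, the wall of Sec.~\ref{sec:normal} turns a polynomial separation of time scales into an exponentially accurate decoupling. It may be useful in other settings where adiabatic elimination is too crude.

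\section{Preliminaries}\label{sec:prelim}

\subsection{Conventions}

We write $\Ad_g(\rho)=g\rho g^\dagger$ and $\tr=2^{-n}\Tr$. If the $g$ are Hermitian unitaries, then
\begin{equation}\label{eq:form}
\cL=\sum_g\gamma_g(\Ad_g-\id)
\end{equation}
is the Lindbladian with jump operators $\sqrt{\gamma_g}\,g$. It is self-adjoint for the Hilbert--Schmidt inner product, which is detailed balance at infinite temperature. The channel $e^{t\cL}$ is the average of the process in which each $g$ \emph{fires}, that is, is applied, at the times of an independent Poisson process of rate $\gamma_g$.

The security parameter $\lambda$ is always sufficiently large. For distributions or channels, $\approx$ means total variation or diamond distance $2^{-\Omega(\lambda)}$, uniformly in the other variables.

\subsection{Learning with errors}

Fix $\delta\in(0,1)$. Let $\cP$ be the set of odd primes up to $\lambda^\delta$, and put
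\[
q=\prod_{p\in\cP}p=\exp\bigl((1+o(1))\lambda^\delta\bigr).
\]
Let $\iota_p\in\Z_q$ be $1$ modulo $p$ and $0$ modulo the other primes in $\cP$. By the Chinese remainder theorem, $\Z_q=\bigoplus_p\langle\iota_p\rangle$ and $\sum_p\iota_p=1$. Let $\chi_\sigma(e)\propto e^{-\pi e^2/\sigma^2}$ be the discrete Gaussian on $\Z$.

\begin{assumption}[LWE]\label{ass:lwe}
There are $\delta\in(0,1)$ and a polynomial $\sigma(\lambda)\ge1$ with the following property. For uniform $s\in\{\pm1\}^\lambda$, no polynomial-time quantum algorithm has non-negligible advantage in distinguishing independent samples
\[
(a,\ \langle a,s\rangle+e\bmod q),\qquad a\text{ uniform in }\Z_q^\lambda,\quad e\sim\chi_\sigma,
\]
from uniform elements of $\Z_q^{\lambda+1}$. The \emph{subexponential} version requires advantage at most $2^{-\lambda^\gamma}$ in time $2^{\lambda^\gamma}$, for some $\gamma\in(0,1)$.
\end{assumption}

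Binary secrets are not an additional hypothesis. By~\cite{Mic18}, this problem is at least as hard as Regev's original one~\cite{Reg09}, with uniform secrets in dimension $\Theta(\lambda/\log q)$ and polynomially smaller noise.

Our dynamics produces binomial noise. Let $B_\eta$ be the law of $\mathrm{Bin}(2\eta,\frac12)-\eta$, which is half the sum of $2\eta$ independent fair signs.

\begin{lemma}[Binomial errors]\label{lem:binomial}
There is $\eta=\poly(\lambda)$ such that either version of Assumption~\ref{ass:lwe} implies the same version with $B_\eta$ in place of $\chi_\sigma$, possibly with a smaller $\gamma$.
\end{lemma}

\begin{proof}
Put $\eta_0=\lceil\sigma^2\lambda\rceil$ and $\alpha=1/(2\eta_0+1)$. Let $\chi'\approx\chi_\sigma$ be $\chi_\sigma$ conditioned on $|e|\le\eta_0$. On this range the entropy bound for binomial coefficients gives
\[
B_{\eta_0}(e)\ge\alpha\exp(-2e^2/\eta_0)\ge\alpha\exp(-\pi e^2/\sigma^2)\ge\alpha\chi'(e).
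\]
So $B_{\eta_0}$ is a mixture of $\chi'$, with weight $\alpha$, and another efficiently samplable law. Let $\eta=\eta_0\lambda/\alpha$. A sample from $B_\eta$ is a sum of $\lambda/\alpha$ independent samples from this mixture. Except with probability $e^{-\lambda}$, at least one of them comes from $\chi'$. Splitting off the first such term gives $B_\eta\approx\chi_\sigma*\mu$, with $\mu$ efficiently samplable. Adding a sample from $\mu$ to the last coordinate therefore converts Gaussian LWE samples into binomial ones, and leaves uniform samples uniform.
\end{proof}

\begin{lemma}[Equidistribution]\label{lem:fourier}
Let $p\in\cP$. A sum of at least $\lambda^3-1$ independent variables, each uniform on two consecutive integers, takes each residue modulo $p$ with probability $(1\pm2^{-3\lambda})/p$.
\end{lemma}

\begin{proof}
Each nontrivial Fourier coefficient has modulus at most $\cos(\pi/p)^{\lambda^3-1}\le e^{-4\lambda}$, and there are fewer than $\lambda$ of them.
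\end{proof}

\section{The Lindbladian ensemble}\label{sec:ensemble}

\subsection{Cells, hub and legs}

We first define a classical chain of bits, which we call a \emph{lock}. Each bit $i$ has a weight $w_i\in\Z_q$. The \emph{charge} of a set $B$ of bits in configuration $y$ is $Q_B(y)=\sum_{i\in B}w_iy_i$, and $Q(y)$ is the charge of the whole lock. We use three kinds of moves:
\begin{itemize}
\item $\mathrm{flip}(i)$ negates bit $i$, where $w_i=0$;
\item $\mathrm{swap}(i,j)$ exchanges two bits, where $w_i=w_j$;
\item $\mathrm{fuse}(i,j;l)$ exchanges the values $110$ and $001$ of $(y_i,y_j,y_l)$ and fixes the others, where $w_i+w_j=w_l$.
\end{itemize}
Each move is an involution, conserves charge, and commutes with complementing all bits. Put $m=\lambda^3$.

\begin{definition}[Cell]\label{def:cell}
For $p\in\cP$, start from $p$ and repeatedly halve the current number if it is even and subtract one if it is odd, until $1$ is reached. Write the numbers obtained as $1=k_0<\dots<k_\ell=p$. Then $\ell\le2\log_2p$ and $\sum_ik_i\le4p$.

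A \emph{$p$-cell} consists of a \emph{reservoir} of bits $r_0,\dots,r_{m-1}$ of weight $\iota_p$, and a \emph{counter} with two bits $c_i,c_i'$ of weight $k_i\iota_p$ at each level $i=0,\dots,\ell$. Its moves are all $\mathrm{swap}(r_{i-1},r_i)$, all $\mathrm{swap}(c_i,c_i')$, $\mathrm{swap}(c_0,r_0)$, $\mathrm{flip}(c_\ell)$, and, for $1\le i\le\ell$,
\[
\mathrm{fuse}(c_{i-1},c'_{i-1};c_i)\ \text{ if $k_i$ is even},\qquad
\mathrm{fuse}(c_{i-1},r_i;c_i)\ \text{ if $k_i$ is odd}.
\]
\end{definition}

The counter allows the reservoir to gain or lose exactly $p$ particles through three-body moves.

\begin{definition}[Lock]\label{def:lock}
Take $p$-cells labelled $(p,j)$, for $p\in\cP$ and $0\le j\le3\lambda$. Lay their reservoirs end to end in lexicographic order, in columns $0,\dots,R$. In each cell, put $c_i$ and $c_i'$ in the column of $r_i$.
\begin{enumerate}
\item The \emph{bus} has one further bit $u_i$ in each column $i$. The bit $u_0$ has weight $0$ and the move $\mathrm{flip}(u_0)$. If column $i$ contains the bit $r_1$ of a cell $(p,0)$, the weight of $u_i$ exceeds that of $u_{i-1}$ by $\iota_p$, and there is a move $\mathrm{fuse}(u_{i-1},r_1;u_i)$. For every other $i\ge1$ the two weights are equal and there is a move $\mathrm{swap}(u_{i-1},u_i)$. In particular $u_R$ has weight $1$.
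\item The \emph{hub} consists of the bus and all cells $(p,0)$. The cells $(p,1),\dots,(p,3\lambda)$ form the \emph{leg} of $p$. A \emph{block} is the hub or a single cell of a leg. Every move defined so far acts inside one block and has rate $1$.
\item For $1\le j\le3\lambda$, the \emph{link} $(p,j)$ swaps the last reservoir bit of cell $(p,j-1)$ with the first reservoir bit of cell $(p,j)$. The \emph{leak} negates $u_R$. The links and the leak are the \emph{slow moves}. They have a rate $\epsilon=1/\poly(\lambda)$, fixed in~\eqref{eq:params}.
\end{enumerate}
\end{definition}

Only the leak changes $Q$, and it does so by $\pm1$. The charge of a block $B$ lies in a group $H_B$, which is $\Z_q$ for the hub and $\langle\iota_p\rangle$ for a $p$-cell.

\begin{lemma}[One bit does not reveal the charge]\label{lem:blind}
Let $B$ be a cell or the hub, let $i\in B$, and let $y$ be uniform. Then $(Q_B(y),y_i)$ takes each value in $H_B\times\{0,1\}$ with probability $(1\pm2^{-2\lambda})/(2|H_B|)$.
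\end{lemma}

\begin{proof}
Condition on $y_i$ and on all bits outside the reservoirs. Each reservoir still has at least $m-1$ fair bits, and different reservoirs of $B$ contribute to different summands $\langle\iota_p\rangle$. Apply Lemma~\ref{lem:fourier} to each.
\end{proof}

In particular, for a uniform configuration of the lock, $Q$ takes each value with probability at most $2/q$.

\subsection{The generator and its random frames}

\begin{definition}[Ensemble]\label{def:ensemble}
Place on a line one lock, read column by column, then a \emph{data qubit}, then a mirror image of the lock. Regard each bit as a qubit and each move as a permutation unitary. Multiply the leak of the first lock by $X$ on the data qubit, and the leak of the second lock by $Z$ on the data qubit. Let $\cL$ be the generator~\eqref{eq:form} with these jumps and rates, together with a jump $Z_i$ of rate $1$ on every lock qubit. The ensemble is
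\[
\cL_U=\Ad_U\circ\,\cL\circ\Ad_{U^\dagger},\qquad U=U_1\otimes\dots\otimes U_n,
\]
where the $U_i$ are independent, and are either all uniform Pauli operators or all Haar random.
\end{definition}

The number of qubits satisfies $\lambda^4\le n\le\lambda^5$. A column holds at most four qubits, so each jump acts on at most three out of eight consecutive qubits. Each qubit takes part in a bounded number of jumps.

\section{Relaxation inside a block}\label{sec:relax}

\begin{proposition}[Polynomial relaxation]\label{prop:relax}
There is $T=\poly(\lambda)$, with $T\ge n$, such that the following holds. A block that evolves under its internal moves for a time at least $T$, from any configuration, is within total variation distance $2^{-\lambda}$ of the uniform distribution on configurations with the same charge.
\end{proposition}

\begin{proof}
Norms and expectations refer to the uniform measure on the block. Let $\Pi$ be the conditional expectation given the charge, and let
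\[
\cE(f)=\tfrac12\sum_g\E\bigl(f(gy)-f(y)\bigr)^2
\]
be the Dirichlet form of the internal moves. It suffices to prove
\begin{equation}\label{eq:poincare}
\|f-\Pi f\|^2\le C\,\cE(f),\qquad C=\poly(\lambda),
\end{equation}
since the distance after time $T$ is then at most $2^{n/2}e^{-T/C}$.

\emph{Step 1: coarse graining.} Let $\mathcal G$ be a $\sigma$-algebra that determines the charge, and let $\bar f=\E[f\mid\mathcal G]$. Suppose that $\|f-\bar f\|^2\le C_1\cE(f)$ for all $f$, and that~\eqref{eq:poincare} holds with constant $C_2$ for $\mathcal G$-measurable functions. If there are $M$ moves, then
\[
\cE(\bar f)\le2\cE(f)+2\cE(f-\bar f)\le2\cE(f)+4M\|f-\bar f\|^2.
\]
Hence~\eqref{eq:poincare} holds with $C=C_1+C_2(2+4MC_1)$. We find polynomial $C_1$ and $C_2$ for a cell, and then for the hub.

\emph{Step 2: paths in a cell.} Let $\mathcal G$ be generated by $x=(z,h)$, where $z$ is the counter configuration and $h$ is the number of ones in the reservoir. Adjacent swaps of rate $1$ on a path of $m$ sites have spectral gap $2(1-\cos(\pi/m))$~\cite{CLR10}, so we may take $C_1=m^2$.

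The pair $x$ has law $\pi(z,h)\propto\binom mh$ and takes $K=4^{\ell+1}(m+1)=\poly(\lambda)$ values. Call $x\neq x'$ adjacent if some move takes a configuration of type $x$ to one of type $x'$. Such a move involves at most one reservoir bit, so it does so for at least a fraction $1/m$ of the configurations of type $x$. For $\mathcal G$-measurable $F$ and adjacent $x,x'$ this gives
\begin{equation}\label{eq:edge}
\pi(x)\bigl(F(x')-F(x)\bigr)^2\le2m\,\cE(F).
\end{equation}

We use canonical paths~\cite{DS91}, assembled from two procedures. To \emph{drain}, repeat the following until the counter is empty. Take the lowest occupied level $i$ and arrange $c_i=1$ by a swap. If $i=0$, move this particle to the reservoir. If $i\ge1$, split it by the fuse move, which is possible because level $i-1$ is empty. Each split replaces a particle of size $k_i$ by two smaller ones of the same total size, so the procedure stops. It increases $h$ monotonically by at most $2\sum_ik_i\le8p$, and it needs only a vacancy in the reservoir. To \emph{pump} from an empty counter, flip $c_\ell$ and drain. This increases $h$ by exactly $p$.

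If $h\le m/2$, drain, and then pump while $h<m/2$. This ends with an empty counter and $m/2\le h\le m/2+8p$. Now run pumps backwards until $m/2\le h<m/2+p$. The endpoint $x_*$ depends only on the charge. If $h>m/2$, first use the complemented versions of draining and pumping to reach a full counter with $m/2-8p\le h\le m/2$, and continue as before.

Along this path, $|h-m/2|$ never exceeds the larger of its initial value and $8p$. Since $p^2=o(m)$, it follows that $\pi\ge\pi(x)/2$ on the whole path from $x$. After loops are erased, the path has at most $K$ steps. By~\eqref{eq:edge}, $\pi(x)(F(x)-F(x_*))^2\le4mK^2\cE(F)$. Since $F(x_*)$ is a function of the charge, summing over $x$ gives $C_2=4mK^3$.

\emph{Step 3: the hub.} Let $\mathcal G$ be generated by the bus configuration $u$ and the charges of the cells $(p,0)$. Given $\mathcal G$ these cells are independent. By tensorization of variance, we may take $C_1$ to be the largest of the constants in~\eqref{eq:poincare} for single cells.

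By the Chinese remainder theorem, $\mathcal G$ is also generated by $(u,v)$, where $v$ is the charge of the hub. By Lemma~\ref{lem:blind} for the cells, the law of $(u,v)$ is within a factor $2$ of the uniform law. By the same lemma, if $u_{i-1}\ne u_i$, the move on this bond exchanges the two bits with probability at least $\frac13$ given $\mathcal G$. It does not change $v$. Therefore
\[
\E_{\rm unif}\bigl(F(\tau u,v)-F(u,v)\bigr)^2\le12\,\cE(F)
\]
whenever $\tau$ is an adjacent transposition or the flip of $u_0$. The flip of $u_i$ is a product of $2i+1$ such maps, each of which preserves the uniform law. The triangle inequality and the Poincar\'e inequality on the cube $\{0,1\}^{R+1}$ give $C_2=O(R^3)$.
\end{proof}

\section{A normal form for the evolution of a lock}\label{sec:normal}

The time $T$ does not depend on the slow rate, so we can now choose that rate. Let $S=3\lambda|\cP|+1$ be the number of slow moves in a lock, let $\eta$ be as in Lemma~\ref{lem:binomial}, and put
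\begin{equation}\label{eq:params}
\nu=\max\{\lambda^3,2\eta\},\qquad \epsilon=\frac1{64\lambda\nu S^2T},\qquad t_0=\frac{2\lambda\nu}{\epsilon}.
\end{equation}
In this section we study one classical lock for a time $t\in[t_0,2t_0]$.

\subsection{Quiet cells and clean windows}

\begin{definition}[Good schedule]
The \emph{schedule} is the list of firings of slow moves in $[0,t]$. Divide $[0,t_0]$ into $\lambda$ \emph{windows} of length $2\nu/\epsilon$.
\begin{itemize}
\item A cell $(p,j)$ with $j\in\{1,3,\dots,2\lambda-1\}$ is \emph{quiet} if the firings of its two links are at least $T$ away from each other and from $0$ and $t$.
\item A window is \emph{clean} if all slow firings in it are at least $T$ away from each other and from its endpoints, and every slow move fires in it at least $\nu$ times.
\end{itemize}
The schedule is \emph{good} if every leg has a quiet cell and some window is clean.
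\end{definition}

\begin{lemma}[Good schedules are typical]\label{lem:good}
The schedule is good with probability $1-2^{-\Omega(\lambda)}$.
\end{lemma}

\begin{proof}
Count the slow firings that lie within $T$ of another slow firing, of a window endpoint, or of $t$. Their expected number is at most
\[
(S\epsilon t)(2S\epsilon T)+(\lambda+2)(2S\epsilon T)\le\tfrac18+\tfrac18 .
\]
So each candidate cell is quiet with probability at least $\frac34$. By the Chernoff bound for Poisson variables, each window is clean with probability at least $\frac34-Se^{-\nu/4}\ge\frac12$. The $\lambda$ candidate cells of a leg use disjoint links, and the $\lambda$ windows are disjoint. By independence, the schedule is bad with probability at most $|\cP|4^{-\lambda}+2^{-\lambda}$.
\end{proof}

For a good schedule, call the first quiet cell of each leg its \emph{wall}. The \emph{near region} $\mathsf N$ consists of the hub and the cells before the walls. The \emph{far region} $\mathsf F$ consists of the cells after the walls. It always contains all cells $(p,j)$ with $j>2\lambda$.

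\subsection{Decoupling across the walls}

\begin{proposition}[Normal form]\label{prop:normal}
There is a polynomial-time randomized algorithm $\mathsf{Near}$ with the following properties. Given a good schedule and the near bits $y_{\mathsf N}$, it returns a uniformly distributed string $y'_{\mathsf N}$ and an integer $e_1$, which may be correlated. For every good schedule and every initial configuration $y$, the law of the configuration at time $t$, given the schedule, is $\approx$ the law of the string $y'$ obtained as follows.
\begin{enumerate}
\item Draw $(y'_{\mathsf N},e_1)$ using $\mathsf{Near}$.
\item Independently, draw $y'_{\mathsf F}$ uniformly and draw $e_0\sim B_\eta$.
\item Draw the bits of the walls uniformly, subject to
\begin{equation}\label{eq:balance}
Q(y')=Q(y)+e_1+2e_0 .
\end{equation}
\end{enumerate}
\end{proposition}

There is one wall for each prime, so~\eqref{eq:balance} fixes the charge of every wall.

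\begin{proof}
Fix the schedule, and let $W$ be its first clean window. Between slow firings, the blocks evolve independently under their internal moves.

\emph{Step 1: ideal blocks.} Consider a block and a time interval. Suppose that the slow firings touching the block in this interval are at least $T$ away from each other and from the endpoints. Replace the evolution of the block in each gap by exact resampling given its charge. By Proposition~\ref{prop:relax}, this costs $2^{-\lambda}$ per gap. A firing now reads one bit of the block, and only the resulting charge affects the future of the block. By Lemma~\ref{lem:blind}, we may replace the bit that is read by a fresh fair bit, at a cost of $O(2^{-2\lambda})$.

Call the result an \emph{ideal} block. It stores only its charge. At each firing it presents a fresh fair bit, and it adds to its charge the weight of that bit times the change in that bit. At the end of the interval it takes a uniform configuration with the stored charge.

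Make the walls ideal on $[0,t]$, and all other blocks ideal on $W$. Each block needs $O(t/T)$ replacements, so the total cost is $2^{-\Omega(\lambda)}$.

\emph{Step 2: the walls separate the two regions.} When a link to a wall fires, the block on the other side of the link receives a fresh fair bit. What it gives to the wall affects only the stored charge, which is not read before time $t$. Thus the near and far regions evolve autonomously and independently. Outside $W$, each of their steps is a permutation or the overwriting of a bit by a fair bit, so it preserves the uniform distribution.

Links still conserve the total charge. Hence $Q(y')=Q(y)+e$, where $e$ is the sum of the increments $\pm1$ made by the leak. This sum is determined by the near process. At time $t$ the walls are uniform subject to this equation.

\emph{Step 3: the clean window erases both regions.} During $W$, each firing of the leak adds an independent fair sign to the charge of the hub. Each firing of link $(p,j)$ transfers the charge $(\beta-\beta')\iota_p$, where $\beta$ and $\beta'$ are fresh fair bits. Every link fires at least $\lambda^3$ times. By Lemma~\ref{lem:fourier}, we may replace the total transfers across the links by independent uniform elements of the groups $\langle\iota_p\rangle$, independent of the signs.

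Suppose that the wall of leg $p$ is the cell $(p,j_p)$. The transfers across the links $1,\dots,j_p$ determine the changes in the $p$-component of the hub's charge and in the charges of the cells $1,\dots,j_p-1$, through a bijective triangular map. In the same way, the transfers across the links $j_p+1,\dots,3\lambda$ correspond bijectively to the changes in the cells $j_p+1,\dots,3\lambda$. So at the end of $W$, the charges of all blocks other than the walls are uniform. They are independent of each other, of the history before $W$, and of the signs in $W$. By Lemma~\ref{lem:blind}, at a further cost of $2^{-\Omega(\lambda)}$, the same holds for the configurations of these blocks. By Step~2, both regions then remain uniform until time $t$.

\emph{Step 4: the error.} Let $2e_0$ be the sum of the first $2\eta$ signs in $W$, and let $e_1=e-2e_0$. Then $e_0\sim B_\eta$. By Steps~2 and~3, the variables $e_0$, $y'_{\mathsf F}$ and $(y'_{\mathsf N},e_1)$ are independent. The algorithm $\mathsf{Near}$ simulates the near region up to the start of $W$, draws the remaining signs in $W$, restarts from a uniform configuration at the end of $W$, and simulates up to time $t$. It returns the final string and the sum of the increments that it has generated. All rates and times are polynomial, so this takes polynomial time, up to an exponentially small sampling error that we absorb into $\approx$.
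\end{proof}

\section{Pseudorandomness and concealed memory}\label{sec:main}

\subsection{Simulation from LWE samples}

For $1\le j\le\lambda$, let $Q_j$ be the total charge of the cells $(p,2\lambda+j)$, $p\in\cP$. Its value determines the charge of each of these cells. Let $Q_0$ be the charge of the rest of the lock. For $s\in\{\pm1\}^\lambda$, let $\kappa_s$ be the string that equals $1$ exactly on the bits of the cells $(p,2\lambda+j)$ with $s_j=-1$. Complementing these bits replaces $Q_j$ by a constant minus $Q_j$. Hence
\begin{equation}\label{eq:masked}
Q(x'\oplus\kappa_s)-Q(x\oplus\kappa_s)=Q_0(x')-Q_0(x)+\sum_{j=1}^\lambda s_j\bigl(Q_j(x')-Q_j(x)\bigr).
\end{equation}
Let $K_s$ be the product of the operators $X_i$ over the support of $\kappa_s$ in both locks.

\begin{lemma}[Simulator]\label{lem:simulator}
There is a polynomial-time quantum procedure that takes $t\in[t_0,2t_0]$, two elements of $\Z_q^{\lambda+1}$ and $n$ qubits, and has the following properties.
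\begin{itemize}
\item[(a)] For every $s$, if the two elements are fresh LWE samples with secret $s$ and error law $B_\eta$, its channel is $\approx e^{t\cL_{K_s}}$.
\item[(b)] If the two elements are uniform, its channel is $\approx\cD$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: coherences.} Let $\Delta$ dephase all lock qubits completely. Fix the firing times of all moves, and consider an operator $|y\rangle\langle\tilde y|\otimes A$ with $y\ne\tilde y$. The moves are permutations, so the two strings stay distinct. Averaging over the jumps $Z_i$ therefore damps this operator at rate at least $2$. Summing over the pairs $(y,\tilde y)$ gives
\[
\|e^{t\cL}(\id-\Delta)\|_\diamond\le4^ne^{-2t},
\]
which is $2^{-\Omega(\lambda)}$ because $t\ge n$. Up to this error, $e^{t\cL_{K_s}}$ acts as follows. It measures both locks. For a lock with outcome $x$, it runs the classical chain from $y=x\oplus\kappa_s$ to some $y'$ and outputs $x'=y'\oplus\kappa_s$. It applies $X^{N_1}Z^{N_2}$ to the data qubit, where $N_1$ and $N_2$ count the firings of the two leaks.

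\emph{Step 2: the procedure.} Measure both locks, draw a schedule for each, and apply $X^{N_1}Z^{N_2}$ to the data qubit. If a schedule is bad, output arbitrary strings; by Lemma~\ref{lem:good} this can be ignored. Otherwise treat each lock as follows, using its outcome $x$ and one of the two elements, $(a,b)$.
\begin{enumerate}
\item Draw $(x'_{\mathsf N},e_1)$ by running $\mathsf{Near}$ on $x_{\mathsf N}$.
\item Draw $x'_{\mathsf F}$ uniformly, subject to $Q_j(x')=Q_j(x)-2a_j$ for $1\le j\le\lambda$.
\item Draw the walls uniformly, subject to $Q_0(x')=Q_0(x)+e_1+2b$.
\end{enumerate}
Each constraint prescribes the charges of individual cells. It can be met by rejection sampling in each cell, with acceptance probability about $1/p$.

\emph{Step 3: correctness.} The modulus $q$ is odd, so $2a$ is uniform. By Lemma~\ref{lem:blind}, $x'_{\mathsf F}$ is $\approx$ uniform. Suppose that $b=\langle a,s\rangle+e_0$. Then~\eqref{eq:masked} turns the last constraint into
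\[
Q(x'\oplus\kappa_s)-Q(x\oplus\kappa_s)=e_1+2b-2\langle a,s\rangle=e_1+2e_0 .
\]
The mask $\kappa_s$ is supported in the far region. So, given the schedule, $x'\oplus\kappa_s$ has $\approx$ the law in Proposition~\ref{prop:normal} with $y=x\oplus\kappa_s$. The bound is uniform in $x$, and the Pauli operator is a function of the schedules. Both channels begin by measuring $x$, so the same bound holds in diamond distance. This proves (a).

If $b$ is uniform and independent of $a$, the charges of the walls are uniform and independent of everything else. Then $x'$ is $\approx$ uniform for every $x$ and every good schedule. The parities of $N_1$ and $N_2$ are independent and have bias $e^{-2\epsilon t}$. So the data qubit receives an $\approx$ uniform Pauli operator, independent of the output strings. This proves (b).
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Pseudorandom Lindbladians on a line]\label{thm:main}
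Let $\cL_U$ be the ensemble of Definition~\ref{def:ensemble}, and let $t_0=\poly(n)$ be as in~\eqref{eq:params}.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:lwe}, no efficient observer with resolution $t_0$ has non-negligible advantage in distinguishing a random $\cL_U$ from the oracle that always applies $\cD$.
\item[(b)] For every $U$ and every $t\ge0$,
\[
\dC(e^{t\cL_U},\cD)\ge1-(t+6)/\sqrt q .
\]
\item[(c)] There is a polynomial-size circuit $V$ such that, for every $U$ and $t\ge0$, the one-qubit channel
\[
\rho\longmapsto\Tr_{\rm locks}\Bigl[\Ad_{(UV)^\dagger}\,e^{t\cL_U}\Ad_{UV}\bigl(\rho\otimes I/2^{n-1}\bigr)\Bigr]
\]
is a Pauli channel with error probability at most $8t/q$.
\end{itemize}
In particular, under Assumption~\ref{ass:lwe} the ensemble is pseudorandom with onset $t_0$ and lifetime $\sqrt q/4=2^{n^{\Omega(1)}}$.
\end{theorem}

\begin{proof}
(a) We turn an observer into a distinguisher for LWE with binomial errors. Draw a frame $U'$ from the law of $U$. Divide the time $t$ of each query into $\lfloor t/t_0\rfloor$ equal parts, each of which lies in $[t_0,2t_0]$. For each part, run the simulator of Lemma~\ref{lem:simulator} with two fresh samples, conjugated by $U'$. The total number of parts is polynomial, and errors in diamond distance add along an adaptive experiment.

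If the samples are uniform, the observer's view is $\approx$ its view of the oracle $\cD$. If they are LWE samples with secret $s$, its view is $\approx$ its view of $\cL_{U'K_s}$. Since $K_s$ is a product of Pauli operators, $U'K_s$ has the law of $U$, up to a phase, for every $s$. The observer's advantage is therefore at most the advantage against LWE plus $\poly(\lambda)2^{-\Omega(\lambda)}$. By Lemma~\ref{lem:binomial}, this is negligible.

(b) Prepare $U|y\rangle$ for a computational basis state $|y\rangle$, apply the channel, and measure in the same rotated basis. Accept if the charge of the first lock has moved by at most $\sqrt q$ on the cycle $\Z_q$. Under $e^{t\cL_U}$ it moves by at most $N_1$, whose mean is $\epsilon t\le t$. So the test rejects with probability at most $t/\sqrt q$. Under $\cD$ it accepts with probability at most $(2\sqrt q+1)\cdot2/q\le6/\sqrt q$. For uniform $y$ this test is a measurement on the Choi state.

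(c) Let $[v]\in\{0,\dots,q-1\}$ be the integer that represents $v\in\Z_q$, and put
\[
V=\sum_{y_1,y_2}X^{[Q(y_1)]}Z^{[Q(y_2)]}\otimes|y_1,y_2\rangle\langle y_1,y_2| ,
\]
where $y_1,y_2$ are the configurations of the two locks. The frame $U$ cancels. The locks start uniform and stay uniform. A firing of a leak applies its Pauli operator to the data qubit. It also changes the parity of $[Q]$ for its lock, unless $[Q]$ passes between $0$ and $q-1$. No other move changes the data qubit or the charges. So $V^\dagger$ removes the accumulated Pauli operator unless such a passage has occurred. For each lock, the expected number of passages is at most $\epsilon t\Pr([Q]\in\{0,q-1\})\le4t/q$.
\end{proof}

\begin{corollary}[Fast onset and many concealed qubits]\label{cor:tiling}
Under the subexponential version of Assumption~\ref{ass:lwe}, there is a pseudorandom ensemble of the same local form on a line of $N$ qubits, with onset $\polylog N$ and lifetime $N^{\log N}$. During this lifetime it preserves $N/\polylog N$ logical qubits with negligible error.
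\end{corollary}

\begin{proof}
Take $\lambda=\lceil(\log N)^{3/\min\{\delta,\gamma\}}\rceil$, with $\gamma$ from Lemma~\ref{lem:binomial}. Place $\lfloor N/n\rfloor$ copies of $\cL$ side by side, depolarize each remaining qubit at rate $1$, and apply independent frames to all qubits. The reduction in Theorem~\ref{thm:main}(a) can use the same secret $s$ for all copies, because $U'$ makes the frames independent. It runs in time $\poly(N)\le2^{\lambda^\gamma}$. The advantage is thus at most $2^{-\lambda^\gamma}+\poly(N)2^{-\Omega(\lambda)}$, which is negligible in $N$. Finally $\log q=\Omega(\log^3N)$, so parts (b) and (c), with a union bound over the copies, give the remaining claims.
\end{proof}

\begin{remark}[An unconditional design property]
The reduction uses at most two samples per time $t_0$. Since $q$ is odd, the maps $s\mapsto\langle a,s\rangle$ form a universal hash family on $\{\pm1\}^\lambda$. By the leftover hash lemma~\cite{HILL99}, $\lambda/(4\log_2q)$ samples are $\approx$ uniform. So Theorem~\ref{thm:main}(a) holds with no assumption and no computational restriction when the total evolution time is at most $t_0\lambda/(8\log_2q)$. This allows $n^{\Omega(1)}$ queries, and is the counterpart of an approximate unitary design.
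\end{remark}

\section{Limits on pseudorandom Lindbladians}\label{sec:limits}

\subsection{Which Haar-random channels can be imitated}

Let $d=2^n$. A \emph{Haar-random channel of rank $r$} is $\Psi(\rho)=\Tr_{\mathbb C^r}(W\rho W^\dagger)$, where $W:\mathbb C^d\to\mathbb C^d\otimes\mathbb C^r$ is a Haar-random isometry. For $r=1$ it is a Haar-random unitary. A Lindbladian is $k$-local if each of its Hamiltonian terms and jump operators acts on at most $k$ qubits. No geometry or bound on the strength is assumed.

The test below looks for a local superoperator that commutes with the channel. Commuting local operators are used to learn Hamiltonians in~\cite{PCH26}. Part (b) is a collision argument of the kind used for PRUs and for mixed states~\cite{MPSY24,BMB24}.

\begin{theorem}[Dichotomy in the Kraus rank]\label{thm:haar}
\leavevmode
\begin{itemize}
\item[(a)] Fix $k$, and let $r\le\poly(n)$. There is a polynomial-time test that accepts $e^{t\cL}$ for every $k$-local $\cL$ and every $t$, and rejects a Haar-random channel of rank $r$. In both cases its error probability is $2^{-\Omega(n)}$.
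\item[(b)] An algorithm that makes $L$ queries has advantage at most $L^2/r$ in distinguishing a Haar-random channel of rank $r$ from $\cD$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\alpha=(P,P')\neq(I,I)$ range over pairs of Pauli operators whose joint support has size at most $k$. There are $M\le(16n)^k$ of them. Put $G_\alpha(\rho)=P\rho P'$. Let $J$ be the normalized Choi map, and put $\langle A,B\rangle=\Tr[J(A)^\dagger J(B)]$ for superoperators. For a channel $\Phi$, define the Gram matrix
\[
\Gamma_{\alpha\beta}=\bigl\langle[G_\alpha,\Phi],[G_\beta,\Phi]\bigr\rangle .
\]
A $k$-local $\cL$ is a linear combination of $\id$ and the $G_\alpha$, and it commutes with $\Phi=e^{t\cL}$. So $\Gamma$ is singular. (If $\cL$ is a multiple of $\id$, then $\cL=0$ and $\Gamma=0$.)

Now let $\Phi$ be Haar random, with Kraus operators $A_a=(I\otimes\langle a|)W$. For Pauli operators $R$ and $R'$,
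\[
\E\tr(A_a^\dagger RA_bR')=\delta_{ab}\tr(R)\tr(R')/r,
\]
and this trace is $2d^{-1/2}$-Lipschitz in $W$ for the Hilbert--Schmidt norm. A real $\Lambda$-Lipschitz function on $U(dr)$ deviates from its mean by more than $u$ with probability at most $2\exp(-(dr-2)u^2/24\Lambda^2)$~\cite[Theorem~5.17]{Mec19}. So, except with probability $e^{-\Omega(d)}$, all of these traces are within $2d^{-1/2}$ of their means. Expand $\Gamma_{\alpha\beta}$ using
\[
\langle A\cdot B^\dagger,\ C\cdot E^\dagger\rangle=\tr(A^\dagger C)\tr(E^\dagger B).
\]
Up to an error $O(r^2d^{-1/2})$, the terms $\langle G_\alpha\Phi,G_\beta\Phi\rangle$ and $\langle\Phi G_\alpha,\Phi G_\beta\rangle$ each equal $\delta_{\alpha\beta}/r$. The two cross terms vanish to the same accuracy, because $\tr(P)\tr(P')=0$. Hence $\Gamma\ge I/r$ for large $n$.

Each entry of $\Gamma$ is a sum of four terms $\Tr[J(\Phi)RJ(\Phi)R']$, where $R$ and $R'$ are $2n$-qubit Pauli operators up to a phase. Such a term is the expectation of the unitary $(R\otimes R')\,\mathrm{SWAP}$ in $J(\Phi)^{\otimes2}$. Estimate all entries to accuracy $1/(4rM)$ by Hadamard tests, and accept if the least singular value of the estimate is below $1/(2r)$.

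(b) The law of $W$ does not change if we follow it by a Haar-random unitary $W'$ on the environment and then by $\sum_aP_a\otimes|a\rangle\langle a|$, where the $P_a$ are independent uniform Pauli operators. Measure each discarded environment in the standard basis. Until an outcome repeats, this experiment is identical to one that applies a fresh Pauli operator in each query. That experiment implements $\cD$. In it, the unitaries $W'$ and the measurements can be postponed to the end. Averaging over $W'$ then shows that any two outcomes agree with probability at most $2/(r+1)$. A union bound over pairs completes the proof.
\end{proof}

\subsection{Onset and lifetime}

\begin{proposition}[Necessary conditions]\label{prop:limits}
Consider a pseudorandom ensemble with onset $t_0$ and lifetime $t_1$, whose members have no Hamiltonian part.
\begin{itemize}
\item[(a)] If the jump operators are Hermitian, and the squared norms of those acting on the first qubit sum to $O(1)$, then $t_0=\omega(\log n)$.
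\item[(b)] If the jump operators are multiples of Pauli operators, of any weight, then $t_1<20n^2t_0$ for large $n$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The generator is self-adjoint and unital, and only jumps acting on the first qubit contribute to $\cL(Z_1)$. By Jensen's inequality,
\[
\tr\bigl(Z_1e^{t_0\cL}(Z_1)\bigr)\ge\exp\bigl(t_0\tr(Z_1\cL(Z_1))\bigr)\ge e^{-O(t_0)}.
\]
The left side is the mean of a measurement of $Z_1$ after one query on $(I+Z_1)/2^n$. Under $\cD$ this mean is zero, so $e^{-O(t_0)}$ must be negligible.

(b) Here $e^{t\cL}(P)=e^{-\gamma_Pt}P$ for each Pauli operator $P$. By Parseval's identity, $\dC(e^{t\cL},\cD)\le2^n\max_{P\ne I}e^{-\gamma_Pt}$. If $t_1\ge20n^2t_0$, every member therefore has some $P\ne I$ with $\gamma_Pt_0\le1/(10n)$. A Bell measurement of the Choi state at time $t_0$ reveals the Pauli error, an element of $\mathbb F_2^{2n}$. This error anticommutes with $P$ with probability at most $1/(20n)$. So $4n$ independent errors fail to span $\mathbb F_2^{2n}$ with probability at least $\frac45$. Under $\cD$ this has probability at most $4^{-n}$. Gaussian elimination distinguishes the two cases, a contradiction.
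\end{proof}

\section{Learning hardness from pseudorandomness}\label{sec:learning}

We take Pauli frames in this section. Let
\[
P_U(x)=\langle x|\,e^{t_0\cL_U}(|0^n\rangle\langle0^n|)\,|x\rangle
\]
be the output distribution for a fixed input and a fixed measurement, as in~\cite{CB26}. An \emph{evaluator} for a distribution is a circuit that computes its probabilities. Deriving hardness for evaluators from a noisy linear equation goes back to Kearns et al.~\cite{KMR94}.

\begin{theorem}[Average-case hardness for all efficient observers]\label{thm:learning}
Under Assumption~\ref{ass:lwe}, no efficient observer with resolution $t_0$ can do any of the following for a random $\cL_U$.
\begin{itemize}
\item[(i)] Output, with non-negligible probability, a frame $\widehat U$ such that $\dC(e^{t_0\cL_{\widehat U}},e^{t_0\cL_U})\le\frac12$.
\item[(ii)] Output, with non-negligible probability, an evaluator for a distribution $\widehat P$ such that $d_{\rm TV}(\widehat P,P_U)\le\frac12$.
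\item[(iii)] Distinguish $\cL_U$, whose mixing time is $2^{n^{\Omega(1)}}$, with non-negligible advantage from single-qubit depolarizing noise of rate $1$, whose mixing time is $O(\log n)$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case a successful observer would contradict Theorem~\ref{thm:main}(a).

(i) Run the test from the proof of Theorem~\ref{thm:main}(b) in the frame $\widehat U$, with uniform $y$. If the learner has succeeded, the test accepts with probability at least $\frac12-(t_0+6)/\sqrt q$. With the oracle $\cD$ it accepts with probability at most $6/\sqrt q$, whatever $\widehat U$ is.

(ii) A Pauli frame permutes the computational basis, up to phases. By the same test, $P_U$ gives mass $1-o(1)$ to a set $A$ of density at most $6/\sqrt q$. Let $B=\{x:\widehat P(x)\ge q^{1/4}2^{-n}\}$. If the learner has succeeded, then $B$ has density at most $q^{-1/4}$. Also $\widehat P(A\setminus B)\le6q^{-1/4}$, so $P_U(B)\ge\frac12-o(1)$. Compare the frequency of $B$ among $\lambda$ fresh outputs of the oracle with its frequency among $\lambda$ uniform strings, and accept if they differ by more than $\frac14$. After successful learning, this test accepts with probability $1-o(1)$. With the oracle $\cD$ the two samples have the same law, and it accepts with probability $2^{-\Omega(\lambda)}$.

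(iii) At every time $t\ge t_0$, single-qubit depolarizing noise is within $ne^{-t_0}$ of $\cD$. The lower bound on the mixing time of $\cL_U$ is given by the test in the proof of Theorem~\ref{thm:main}(b).
\end{proof}

\begin{remark}[The obstruction is computational]
There are only $4^n$ Pauli frames. Classical and quantum hypothesis selection~\cite{DL01,BO21} therefore solve tasks (ii) and (i) from $\poly(n)$ queries at the single time $t_0$, given unlimited computation. Diamond distance dominates $\dC$, so (i) also rules out efficient proper learning in diamond distance. Finally, the proof of (ii) shows that every $P_U$ is at distance $1-o(1)$ from the uniform distribution. The nonvanishing mean distance that is assumed in~\cite{CB26} thus holds for this ensemble, with the largest possible constant.
\end{remark}

\end{document}
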